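\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hyp}[1]{\ensuremath{(\mathsf{H}_{#1})}}

\title{Integral and Differential-Measure Solutions of Prox-Regular
Sweeping Processes: A Short Proof of Their Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Garrido and Vilches: for a sweeping
process with uniformly prox-regular constraints in a Hilbert space, the
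differential-measure inclusion is equivalent to an integral inequality over
continuous test trajectories. Apart from the hypotheses of the theorem, the
proof uses only Lusin's theorem and dominated convergence, once each.

With an additional approximation argument, we then show that the
selection-extension hypothesis of the theorem can be omitted. This answers a
question raised by Garrido and Vilches.
\end{abstract}

\section{Introduction}

Consider closed sets $C(t)$, $t\in[0,T]$, in a Hilbert space $\Hs$. Moreau's
sweeping process (see \cite{Moreau}) describes a point that stays in $C(t)$ and
moves only when pushed in a normal direction:
\[
\dot x(t)\in -N(C(t);x(t)),\qquad x(0)=x_0\in C(0).
\]
If the sets jump, the trajectory may jump too, and one looks for solutions of
bounded variation. The inclusion can then be read locally, as a condition on a
density of the differential measure $dx$, or globally, as an integral
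inequality comparing $x$ with the continuous selections of $C$.

For bounded convex sets, the two readings were shown to agree by Garrido,
P\'erez-Aros and Vilches \cite[Section~9]{GPV}. Garrido and Vilches
\cite[Theorem~4.6]{GV} extended this to lower semicontinuous maps with
connected, uniformly prox-regular values that have a bounded
selection-extension property. Their proof exchanges an infimum with an integral,
a technique that goes back, for continuous selections, to Rockafellar
\cite{Rock}. They show that the pointwise infimum of the integrand is measurable
and integrable. They describe the relevant sublevel sets as intersections of
$C(t)$ with balls, and check that these intersections are prox-regular and lower
semicontinuous in time. Selection theorems for nonconvex sets then supply test
trajectories that are almost optimal at most times.

We show that almost optimal test trajectories are not needed. A single point of
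$C(s)$ that violates the normal cone inequality at a single time $s$ yields a
violation on a relative neighborhood of $s$ in a Lusin set. Testing with this
competitor on the neighborhood, and with $x$ elsewhere, shows that the
neighborhood is negligible. Countably many such neighborhoods suffice, even if
$\Hs$ is not separable. The argument involves no infimum function and no
selection theorem, and prox-regularity enters only through its definition, in
the easy implication.

The individual devices have precedents. Patching a competitor with the
trajectory is the usual way to localize such inequalities. For convex sets and
measurable tests it appears, combined with Lebesgue points, in Recupero and
Santambrogio \cite[Lemma~4.1]{RS}. Our Claim~1 adds this patching to the
approximation of $x$ in \cite[Proposition~4.5]{GV}. Claim~2 propagates a strict
inequality along a selection, as is done in \cite[Lemma~4.4]{GV} to prove
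measurability. Our observation is that these two steps already give the whole
theorem. No result of \cite{GV} is used in our proofs.

Section~\ref{s2} contains the notation and the standard facts we need, and
Section~\ref{s3} lists the hypotheses. The proof of the equivalence
(Theorem~\ref{main}) is given in full in Section~\ref{s4}. Section~\ref{s5} is a
supplement, in which we remove the selection-extension hypothesis
(Theorem~\ref{noH3}) and so settle the problem posed at the end of
\cite[Section~4]{GV}.

\section{Notation and Preliminary Results}\label{s2}

We fix $T>0$ and a real Hilbert space $\Hs$, not necessarily separable. Open and
closed balls are written $\B_r(a)$ and $\B_r[a]$, and $d(a;S)$ is the distance
from $a$ to $S$, with $d(a;\emptyset)=+\infty$. A \emph{selection} of
$C\colon[0,T]\rightrightarrows\Hs$ on a set $A\subset[0,T]$ is a map
$y\colon A\to\Hs$ with $y(t)\in C(t)$ for every $t\in A$. If $A$ is not
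mentioned, it is $[0,T]$.

\subsection{Prox-regular Sets}

Let $S\subset\Hs$ be nonempty and closed, and let $a\in S$. The \emph{proximal
normal cone} $N^P(S;a)$ consists of the vectors $\zeta$ for which there is
$\sigma\ge0$ with $\langle\zeta,c-a\rangle\le\sigma\|c-a\|^2$ for all $c\in S$
near $a$. For $\rho\in\,]0,+\infty]$, with the convention $1/\infty=0$, the set
$S$ is \emph{$\rho$-uniformly prox-regular} if
\begin{equation}\label{prox}
\langle\zeta,c-a\rangle\le\frac{\|\zeta\|}{2\rho}\|c-a\|^2
\qquad\text{for all } a,c\in S \text{ and } \zeta\in N^P(S;a).
\end{equation}
In Section~\ref{s5} only, we use the following standard property of such a set
(see \cite{CT,PRT}): every $m\in\Hs$ with $d(m;S)<\rho$ has a nearest point $p$
in $S$, and $m-p\in N^P(S;p)$.

\subsection{Measures and Lusin's Theorem}

A positive Radon measure on $[0,T]$ is a finite Borel measure, which we always
complete. A right-continuous map $x\colon[0,T]\to\Hs$ of bounded variation is
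bounded and strongly measurable. Its \emph{differential measure} $dx$ satisfies
$dx(]s,t])=x(t)-x(s)$.

\begin{proposition}[Lusin]\label{lusin}
Let $\nu$ be a positive Radon measure on $[0,T]$, and let $f$ be a strongly
$\nu$-measurable map from $[0,T]$ to a Banach space. There are compact sets
$K_1\subset K_2\subset\cdots\subset[0,T]$, whose union has full measure, such
that every restriction $f|_{K_n}$ is continuous.
\end{proposition}

This is \cite[Theorem~7.1.13]{Bog}, since $f$ is separably valued outside a null
set. The sets can be taken increasing because continuity on finitely many closed
sets implies continuity on their union.

\section{Geometric Framework}\label{s3}

The hypotheses of \cite{GV} on $C\colon[0,T]\rightrightarrows\Hs$ are the
following.
\begin{enumerate}
\item[\hyp1] Each $C(t)$ is nonempty, closed, connected and $\rho$-uniformly
prox-regular.
\item[\hyp2] $C$ is lower semicontinuous: $\{t: C(t)\cap U\neq\emptyset\}$ is
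open in $[0,T]$ whenever $U\subset\Hs$ is open.
\item[\hyp3] To each bounded selection $x$ of $C$ and each $\eta>0$ there
corresponds $R_{x,\eta}>0$ with this property. If $K\subset[0,T]$ is compact and
$y$ is a continuous selection on $K$ with $\|y-x\|\le\eta$ on $K$, then $y$
extends to a continuous selection on $[0,T]$ bounded in norm by $R_{x,\eta}$.
\end{enumerate}
The third hypothesis does not follow from the first two
\cite[Example~3.3]{GV}.

\section{Equivalence Between the Two Notions of Solution}\label{s4}

We first recall the solution concepts of \cite[Definitions~4.1--4.3]{GV}. Fix
$x_0\in C(0)$.

\begin{definition}
An \emph{admissible trajectory} is a right-continuous selection $x$ of $C$, of
bounded variation, with $x(0)=x_0$. A \emph{reference measure} for $x$ is a
complete positive Radon measure $\nu$ such that $dx=v\,d\nu$ for some
$v\in L^1_\nu([0,T];\Hs)$.
\end{definition}

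Given $x$, $\nu$ and a representative of the density $v$, we write
\[
g(t,c):=\langle v(t),c-x(t)\rangle+\frac{\|v(t)\|}{2\rho}\|c-x(t)\|^2,
\qquad (t,c)\in[0,T]\times\Hs .
\]

\begin{definition}
An admissible trajectory $x$ is a \emph{solution in the sense of differential
measures} if, for some reference measure $\nu$,
\begin{equation}\label{D}
-v(t)\in N^P(C(t);x(t))\qquad\text{for $\nu$-a.e. } t\in[0,T].
\end{equation}
It is an \emph{integral solution} if, for some reference measure $\nu$,
\begin{equation}\label{I}
\int_{[0,T]} g(t,y(t))\,d\nu(t)\ge0
\quad\text{for all } y\in\mathcal C([0,T];\Hs)
\text{ with } y(t)\in C(t)\ \nu\text{-a.e.}
\end{equation}
\end{definition}

The next statement is \cite[Theorem~4.6]{GV}.

\begin{theorem}\label{main}
Under \hyp1, \hyp2 and \hyp3, the integral solutions are exactly the solutions in
the sense of differential measures. More precisely, \eqref{D} and \eqref{I} are
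equivalent for every admissible trajectory $x$ and every reference measure $\nu$
for $x$.
\end{theorem}

\begin{proof}
Consider the set
\[
E:=\{t\in[0,T]: g(t,c)<0\text{ for some } c\in C(t)\}.
\]
By \eqref{prox} and the definition of $N^P$, the inclusion in \eqref{D} holds at
$t$ if and only if $t\notin E$. Thus \eqref{D} says that $E$ is $\nu$-null, and
this implies \eqref{I} by integration.

Conversely, assume \eqref{I}. Let $(K_n)$ be given by Proposition~\ref{lusin}
for the pair $(x,v)$, so that $g$ is continuous on each $K_n\times\Hs$.

\medskip
\noindent\textbf{Claim 1:} \emph{If $z$ is a continuous selection on a compact
set $A\subset[0,T]$, then $\int_A g(t,z(t))\,d\nu(t)\ge0$.}

\smallskip
\noindent\emph{Proof of Claim 1:} Choose $\eta>0$ with $\|z-x\|\le\eta$ on $A$.
The compact set $L_n:=\{t\in K_n: d(t;A)\ge1/n\}$ is disjoint from $A$, so the
selection equal to $z$ on $A$ and to $x$ on $L_n$ is continuous on $A\cup L_n$.
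By \hyp3, it extends to a continuous selection $y_n$ on $[0,T]$ bounded by
$R_{x,\eta}$. Hence $|g(t,y_n(t))|\le M\|v(t)\|$, with $M$ independent of $n$
and $t$. Almost every $t\notin A$ lies in $L_n$ for all large $n$, and then
$g(t,y_n(t))=g(t,x(t))=0$. By \eqref{I} and dominated convergence,
\[
0\le\int_{[0,T]} g(t,y_n(t))\,d\nu(t)\longrightarrow\int_A g(t,z(t))\,d\nu(t).
\]

\noindent\textbf{Claim 2:} \emph{The set $E$ is $\nu$-null.}

\smallskip
\noindent\emph{Proof of Claim 2:} Let $s\in E\cap K_n$, and take $c\in C(s)$
with $g(s,c)<0$. By \hyp3 with $K=\{s\}$ and $\eta=1+\|c-x(s)\|$, there is a
continuous selection $z$ with $z(s)=c$. The function $t\mapsto g(t,z(t))$ is
continuous on $K_n$ and negative at $s$. It is therefore negative throughout
$A:=K_n\cap[p,q]$ for some rationals $p<s<q$, and Claim~1 forces $\nu(A)=0$.

So $E\cap K_n$ is covered by null sets of the form $K_n\cap[p,q]$ with
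$p,q\in\mathbb Q$, and there are only countably many such sets. Since
$\bigcup_nK_n$ has full measure, $E$ is null. This proves the claim, and hence
\eqref{D}.
\end{proof}

\begin{remark}\label{BEN}
Let $\mathcal E_\nu(x)$ be the infimum of the integrals in \eqref{I}. For any
admissible $x$, the construction in Claim~1 with $A=\emptyset$ gives test
trajectories whose integrals tend to $0$. Thus $\mathcal E_\nu(x)\le0$, and by
Theorem~\ref{main} equality holds exactly when \eqref{D} does. This is the
Br\'ezis--Ekeland--Nayroles-type characterization of \cite[Section~5]{GV}.
\end{remark}

\section{Equivalence Without the Selection-Extension Property}\label{s5}

Hypothesis \hyp3 was used once in each claim. In this section we replace both
uses by consequences of \hyp1 and \hyp2. By \hyp2, the function $d(a;C(t))$ is
upper semicontinuous in $t$. As it is also $1$-Lipschitz in $a$, the set
\[
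W_\eps:=\{(t,a)\in[0,T]\times\Hs: d(a;C(t))<\eps\}
\]
is open in $[0,T]\times\Hs$ for every $\eps>0$.

We begin by correcting approximate selections. The method is Michael's iteration
for paraconvex sets \cite{Michael}, combined with a known estimate for convex
combinations of points of a prox-regular set (see \cite{CT}, and \cite{Ivanov}
for selection theorems in this setting). We include the details.

\begin{lemma}\label{correct}
Assume \hyp1 and \hyp2. Let $0<\eps<\rho/4$, let $J\subset[0,T]$ be compact, and
let $u\colon J\to\Hs$ be continuous with graph in $W_\eps$. Then $C$ has a
continuous selection $y$ on $J$ with $\|y-u\|\le2\eps$ on $J$.
\end{lemma}

\begin{proof}
We first show that every convex combination $m=\sum_i\lambda_ip_i$ of points
$p_i\in C(t)\cap\B_\eps(a)$, where $a\in\Hs$, satisfies
\begin{equation}\label{hull}
d(m;C(t))\le\eps^2/\rho .
\end{equation}
Put $r:=d(m;C(t))$ and $V:=\sum_i\lambda_i\|p_i-m\|^2$. Then
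$r^2\le V\le\sum_i\lambda_i\|p_i-a\|^2<\eps^2$. So $m$ has a nearest point $p$ in
$C(t)$, and \eqref{prox} gives
\[
r^2=\sum_i\lambda_i\langle m-p,p_i-p\rangle
\le\frac r{2\rho}\sum_i\lambda_i\|p_i-p\|^2
=\frac r{2\rho}(V+r^2)\le\frac{r\eps^2}\rho ,
\]
which proves \eqref{hull}.

For each $s\in J$, choose $c_s\in C(s)$ and $\delta_s\in\,]0,\eps/4[$ with
$\|c_s-u(s)\|<\eps-\delta_s$. The set
\[
O_s:=\{t\in J:\ \|c_s-u(t)\|<\eps-\delta_s,\ \ d(c_s;C(t))<\delta_s\}
\]
is open in $J$ and contains $s$. Take a continuous partition of unity
$(\lambda_i)$ subordinate to a finite subcover $(O_{s_i})$, and set
$u_1:=\sum_i\lambda_ic_{s_i}$. Then $\|u_1-u\|<\eps$ on $J$. Whenever
$\lambda_i(t)>0$, there is $p_i\in C(t)$ with $\|p_i-c_{s_i}\|<\delta_{s_i}$, and
this point lies in $\B_\eps(u(t))$. By \eqref{hull},
\[
d(u_1(t);C(t))<\eps/4+\eps^2/\rho\le\eps/2\qquad\text{for all } t\in J.
\]
Repeating this step, we obtain continuous maps $u_0=u,u_1,u_2,\dots$ with
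$d(u_k(t);C(t))<2^{-k}\eps$ and $\|u_{k+1}(t)-u_k(t)\|<2^{-k}\eps$ on $J$. Since
the values of $C$ are closed, their uniform limit is the required selection.
\end{proof}

The next proposition takes the place of the uniform bound in \hyp3. The idea is
to fix finitely many connecting paths first, and only afterwards shorten the
time spent on them.

\begin{proposition}\label{dense}
Assume \hyp1 and \hyp2, and let $\mu$ be a positive Radon measure on $[0,T]$.
Every bounded, strongly $\mu$-measurable selection $w$ of $C$ is a limit in
$L^2_\mu([0,T];\Hs)$ of continuous selections.
\end{proposition}

\begin{proof}
Fix $0<\eps<\rho/4$ and put $M:=\sup_t\|w(t)\|$. By Proposition~\ref{lusin},
there is a compact set $K$ with $w|_K$ continuous and
$\mu([0,T]\setminus K)<\eps^2$. Every $s\in[0,T]$ has an open neighborhood $O_s$
in $[0,T]$ such that $d(w(s);C(t))<\eps$ for $t\in O_s$, and
$\|w(s)-w(t)\|<\eps$ for $t\in O_s\cap K$. (If $s\notin K$, take $O_s$ disjoint
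from $K$.) The Lebesgue number lemma gives a subdivision $0=t_0<\dots<t_k=T$ and
values $a_1,\dots,a_k$ of $w$ such that
\[
[t_{i-1},t_i]\times\{a_i\}\subset W_\eps
\qquad\text{and}\qquad
\|a_i-w\|<\eps\ \text{ on } K\cap[t_{i-1},t_i].
\]
Let $u$ be the step function equal to $a_i$ on $]t_{i-1},t_i]$, with
$u(0)=a_1$. Then
\[
\|u-w\|_{L^2_\mu}\le\eps\,\mu([0,T])^{1/2}+2M\eps .
\]

For $1\le i<k$, both $a_i$ and $a_{i+1}$ lie in
$\bigcup_{c\in C(t_i)}\B_\eps(c)$. This set is open, and it is connected because
$C(t_i)$ is. It therefore contains a continuous path
$\gamma_i\colon[0,1]\to\Hs$ from $a_i$ to $a_{i+1}$. The compact set
$\{t_i\}\times\gamma_i([0,1])$ lies in the open set $W_\eps$. Hence, for all
small $\delta>0$ and all $1\le i<k$, we have $t_i+\delta<t_{i+1}$ and
$[t_i,t_i+\delta]\times\gamma_i([0,1])\subset W_\eps$. Define
\[
u_\delta(t):=
\begin{cases}
\gamma_i\bigl((t-t_i)/\delta\bigr), & t\in\,]t_i,t_i+\delta[,\ 1\le i<k,\\
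u(t), & \text{otherwise.}
\end{cases}
\]
This map is continuous and has its graph in $W_\eps$, so Lemma~\ref{correct}
gives a continuous selection $y_\delta$ with $\|y_\delta-u_\delta\|\le2\eps$ on
$[0,T]$. The paths do not depend on $\delta$, so the maps $u_\delta$ are
uniformly bounded. As $\delta\downarrow0$ they converge to $u$ at every point,
hence in $L^2_\mu$. Therefore
\[
\limsup_{\delta\downarrow0}\|y_\delta-w\|_{L^2_\mu}
\le\eps\bigl(3\mu([0,T])^{1/2}+2M\bigr),
\]
and $\eps$ is arbitrarily small.
\end{proof}

\begin{theorem}\label{noH3}
The conclusions of Theorem~\ref{main} hold under \hyp1 and \hyp2 alone.
\end{theorem}

\begin{proof}
It suffices to recover the two claims in the proof of Theorem~\ref{main}.

For Claim~1, let $w$ equal $z$ on $A$ and $x$ elsewhere, and let
$d\mu:=\|v\|\,d\nu$. The functional
$\Phi(y):=\int_{[0,T]}g(t,y(t))\,d\nu(t)$ is continuous on
$L^2_\mu([0,T];\Hs)$, being the sum of a continuous affine functional and
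$\frac1{2\rho}\|y-x\|_{L^2_\mu}^2$. By \eqref{I}, it is nonnegative on continuous
selections. Proposition~\ref{dense} then gives
$\int_Ag(t,z(t))\,d\nu(t)=\Phi(w)\ge0$.

The proof of Claim~2 needs only a continuous selection $z$ on a neighborhood of
$s$ in $[0,T]$ with $g(s,z(s))<0$. Given $c\in C(s)$ with $g(s,c)<0$, choose
$0<\eps<\rho/4$ such that $g(s,\cdot)<0$ on $\B_{2\eps}[c]$. Then choose a
compact neighborhood $J$ of $s$ in $[0,T]$ with $J\times\{c\}\subset W_\eps$.
Lemma~\ref{correct}, applied to $u\equiv c$ on $J$, provides $z$.
\end{proof}

We close with an example showing that connectedness cannot be omitted from
Theorem~\ref{noH3}.

\begin{example}
Take $\Hs=\R$, $T=3$, $\rho=1$ and $C(t)\equiv\{0\}\cup[4,5]$. Let $x$ equal $4$
on $[0,1[$, $5$ on $[1,2[$ and $0$ on $[2,3]$. Every reference measure has an
atom at $1$, with $v(1)>0$, whereas $N^P(C(1);5)=[0,+\infty[$. So \eqref{D}
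always fails.

Now let $\nu$ be Lebesgue measure plus unit masses at $1$ and $2$. Then
$v(1)=1$, $v(2)=-5$, and $v=0$ elsewhere. A test trajectory either vanishes
identically or stays in $[4,5]$. The integral in \eqref{I} equals $15/2$ in the
first case and is at least $-1/2+20$ in the second. Thus $x$ is an integral
solution.
\end{example}

\section*{Concluding remarks}

The passage from the integral inequality to the normal cone inclusion rests on
two facts: the inequality localizes to compact sets of times, and a pointwise
violation persists on a relative neighborhood in a Lusin set. Both follow in a
few lines from \hyp3, which gives the short proof of Theorem~\ref{main}. Both
also hold for every lower semicontinuous moving set satisfying \hyp1. In
particular, the equivalence is valid for the moving set of
\cite[Example~3.3]{GV}, where \hyp3 fails. The characterization in
Remark~\ref{BEN} extends as well, since Proposition~\ref{dense} with $w=x$ gives
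$\mathcal E_\nu(x)\le0$.

\end{document}
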